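# Negative learning rates in meta-learning at finite sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning uses many small datasets to prepare a model for a new task. In MAML, the learning rate of the inner loop sets how much the model adapts during training. Bernacchia (2021) found that its optimal value is negative in mixed linear regression, in the limit of infinitely many parameters per validation point. Later studies bounded the test loss at finite size, but did not determine the sign of the optimum. We compute the average test loss exactly in overparameterized models, and prove that the optimal learning rate is negative at every size for which the loss is finite. In underparameterized models, where the earlier conclusion was local, we prove a sharp finite-sample lower bound and show that the global optimum is negative given enough tasks. We also obtain a closed form whose relative error is uniform on both sides of the interpolation threshold. Finally, we show that every anisotropic Gaussian input distribution in three or more dimensions admits a problem in which a positive learning rate beats all negative ones.

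## 1 Introduction

When a task comes with few labels, related tasks can supply the missing information. MAML (Finn et al., 2017) extracts it with two nested loops: an inner loop adapts the parameters to each task by gradient descent, and an outer loop learns their common starting point. Whether the inner loop is useful during training has been debated (Raghu et al., 2020).

Bernacchia (2021) showed that, in a linear model, reversing the inner loop is better than removing it. The main theorem of that work is an asymptotic expansion, in which the dimension and the training set grow while the validation data stay fixed. Its experiments show that the theory loses accuracy near the interpolation threshold. For underparameterized models it determines the slope of the loss at zero, but not the global minimum. It also asks when the optimum can be positive.

In this work we use rotational symmetry and exact identities for Wishart matrices to address these points. We find the following:

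- In overparameterized models, the loss has an exact expression and every optimal learning rate is negative. The optimum does not depend on the number of tasks, their distribution, the noise level or the initialization (Theorem 1).
- In underparameterized models with at least four tasks, every stable positive learning rate is worse than zero, and zero is worse than a negative one. With enough tasks, the global optimum is negative (Theorem 2).
- One algebraic formula describes both cases, for any number of tasks, when each validation set is small (Theorem 3).
- Among Gaussian inputs, the conclusion of Theorem 1 characterizes the isotropic ones (Theorem 4).

## 2 Related work

The model, and the reduction of the test loss to a least squares error, are those of Bernacchia (2021). Cioba et al. (2022) extend its expansions to non-homogeneous tasks. Zou et al. (2022) estimate the adaptation learning rate that minimizes the population risk. Gao & Sener (2020) and Chen & Chen (2022) compare MAML with joint training and Bayesian MAML, respectively, when tasks are numerous.

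The closest finite-sample result is by Ju et al. (2023). For nonnegative learning rates, they bound the error of the minimum norm solution, with failure probability at most $27(n_vm)^2/\min(p,n_t)^{0.4}$ in the notation below. Chen et al. (2022) give upper bounds for general covariances. Huang et al. (2022) give upper and lower bounds for an outer loop trained by SGD, and observe that the learning rate acts differently on the leading and tail eigenspaces. These studies cover settings that we do not, but their bounds do not locate the minimizer of the average loss.

For ordinary regression, exact calculations with inverse Wishart moments appear in Breiman & Freedman (1983) and Belkin et al. (2020). Lee & Lee (2023) use symmetry of the design to treat correlated noise. We follow this approach, with the difference that in MAML the rows of the design are dependent and non-Gaussian, and the noise covariance depends on the design. Our Lemma 3 is an integration by parts of Stein–Haff type (Haff, 1979).

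## 3 Meta-learning and MAML

There are $m$ tasks. Task $i$ has $n_t$ training inputs, the rows of $Z_i$, and $n_v$ validation inputs, the rows of $X_i$. Their labels are $\mathbf y^t_i$ and $\mathbf y^v_i$. Inputs have dimension $p$, and we write $N=n_vm$. One-step MAML is defined by

$$
\boldsymbol\theta_i(\boldsymbol\omega)=\boldsymbol\omega+\frac{\alpha_t}{n_t}Z_i^T(\mathbf y_i^t-Z_i\boldsymbol\omega),\qquad
\mathcal L^{meta}(\boldsymbol\omega)=\frac1{2N}\sum_{i=1}^m\left|\mathbf y_i^v-X_i\boldsymbol\theta_i(\boldsymbol\omega)\right|^2 .
$$

The outer loop returns the minimizer $\boldsymbol\omega^\star$ closest to a fixed initial condition $\boldsymbol\omega_0$. On a new task, $\boldsymbol\omega^\star$ is adapted by one step of size $\alpha_r$ on $n_r$ points. The average test loss $\overline{\mathcal L}^{test}$ is half the expected squared error on a fresh point of that task. We minimize it over $\alpha_t\in\mathbb R$, with $\alpha_r$ and $n_r$ fixed and arbitrary.

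## 4 Mixed linear regression

Labels are generated by $y=\mathbf x^T\mathbf w+z$, with $\mathbf x\sim\mathcal N(0,I_p)$. The noise has mean zero and variance $\sigma^2>0$. Each task draws $\mathbf w$ from an arbitrary distribution with mean $\mathbf w_0$ and covariance $\Sigma_w$, and we set $\nu^2=\operatorname{Tr}\Sigma_w$. All draws are independent. Define

$$
h^t=(1-\alpha_t)^2+\alpha_t^2\frac{p+1}{n_t},\qquad f(\alpha_t)=\frac{1+\alpha_t^2p/n_t}{h^t},
$$

and define $h^r$ in the same way from $\alpha_r,n_r$. As recalled in section 7.1,

$$
\overline{\mathcal L}^{test}=\frac{\sigma^2}2\left(1+\frac{\alpha_r^2p}{n_r}\right)+\frac{h^r}2\left[\nu^2+R(\alpha_t)\right],\qquad R(\alpha_t)=\mathbb E|\boldsymbol\omega^\star-\mathbf w_0|^2. \tag{1}
$$

Since $h^r>0$, it suffices to study $R$. If $|p-N|\le1$, then $R$ is infinite for all learning rates (section 7.2). This leaves the overparameterized case $p\ge N+2$ and the underparameterized case $p\le N-2$.

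We denote by $\mathcal W_a(b)$ the Wishart law of $\Xi^T\Xi$, where $\Xi$ is a $b\times a$ standard Gaussian matrix.

## 5 Results

### 5.1 Overparameterized case

**Theorem 1.** *Let $p\ge N+2$. Let $n_tC\sim\mathcal W_{n_v}(n_t)$ and $Y\sim\mathcal W_{n_v}(p-n_v)$ be independent, and define*

$$
M=(I-\alpha_tC)^2+\frac{\alpha_t^2}{n_t}C^{1/2}YC^{1/2},\qquad
F(\alpha_t)=\frac1{n_v}\mathbb E\operatorname{Tr}\left[M^{-1}\left(I+\alpha_t^2\frac{p-n_v-1}{n_t}C\right)\right]. \tag{2}
$$

*For every $\alpha_t$, as an identity in $(0,\infty]$,*

$$
R(\alpha_t)=\left(1-\frac Np\right)|\boldsymbol\omega_0-\mathbf w_0|^2+\frac N{p-N-1}\left[\nu^2\frac{p-n_v-1}p+\sigma^2F(\alpha_t)\right]. \tag{3}
$$

*Furthermore, $R(-\alpha_t)<R(\alpha_t)$ for all $\alpha_t>0$. The test loss attains a finite global minimum, and every minimizer is strictly negative.*

*Proof.* See the Appendix, section 7.3.1. ∎

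For comparison, Theorem 1 of Bernacchia (2021) approximates the last term of Eq. 3 by $(N/p)(\nu^2+\sigma^2f)+O(\xi^{-3/2})$. It assumes that $p$ and $n_t$ are of order $\xi\to\infty$, that $|\boldsymbol\omega_0-\mathbf w_0|=O(\xi^{-1/4})$, and that tasks are isotropic. Eq. 3 needs none of these assumptions, and holds even with one training point per task.

The learning rate enters only through $F$, so its optimal values are determined by $p,n_t,n_v$. The sign has a simple cause. Changing $\alpha_t>0$ to $-\alpha_t$ leaves the covariance of the label noise unchanged, while adding $4\alpha_tC$ to the matrix $M$ that carries the signal.

### 5.2 Underparameterized case

Here the error due to task variability also depends on the learning rate, and a different argument is needed. Define

$$
\tau=\frac{(n_v+p+1)(N^2-N+2)-2N(n_vp+2)}{(N+2)(N-1)(N-p-1)}.
$$

**Theorem 2.** *Let $p\le N-2$ and $m\ge4$.*

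*(a) For every $\alpha_t$, with equality if and only if $\alpha_t=0$,*

$$
R(\alpha_t)\ge\nu^2\tau+\frac{\sigma^2p}{(N-p-1)\,h^t}. \tag{4}
$$

*(b) As $\alpha_t\uparrow0$, we have $R(\alpha_t)=R(0)+\dfrac{2\sigma^2p}{N-p-1}\alpha_t+O(\alpha_t^2)$.*

*(c) There is $m_0$, depending only on $p,n_t,n_v$, such that for $m\ge m_0$ the test loss attains its global minimum and every minimizer is strictly negative.*

*Proof.* See the Appendix, section 7.3.2. ∎

Call a learning rate *stable* if $h^t\le1$, that is, if $0\le\alpha_t\le2n_t/(n_t+p+1)$. These are the rates at which a noiseless inner step does not increase the mean squared distance to the task parameter. By (a) and (b), zero is the best stable rate, and small negative rates are strictly better. Part (c) removes the earlier proviso that the optimum be small, and it is uniform in $\sigma$ and $\nu$.

### 5.3 Transition between the two cases

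**Theorem 3.** *There are absolute constants $\delta_0,c_0>0$ such that, if $\delta=n_v/\min(p,n_t)\le\delta_0$ and $|p-N|\ge2$, then for every $\alpha_t$*

$$
R(\alpha_t)=\left(1-\frac Np\right)_+|\boldsymbol\omega_0-\mathbf w_0|^2+(1+\epsilon)\frac{\min(p,N)}{|p-N|-1}\left[\nu^2+\sigma^2f(\alpha_t)\right], \tag{5}
$$

*where $|\epsilon|\le c_0\delta$ if $p>N$, and $|\epsilon|\le c_0\sqrt\delta$ if $p<N$.*

*Suppose that $\delta\to0$, $p/n_t\to a\in(0,\infty)$ and $\nu/\sigma$ stays bounded. Then, however $m$ varies subject to $|p-N|\ge2$, global minimizers eventually exist and converge to $-(1+\sqrt{1+4a})/(2a)$.*

*Proof.* See the Appendix, section 7.4. ∎

The relative error remains small even at $p=N\pm2$, so Eq. 5 describes the entire double descent curve. For fixed $N$ and $p,n_t$ of order $\xi$, it improves the earlier remainder from $O(\xi^{-3/2})$ to $O(\xi^{-2})$.

### 5.4 Correlated inputs

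By rescaling, the optimum in Theorem 1 remains negative when the input covariance is a positive multiple of the identity. No other nonsingular covariance has this property for all problems.

**Theorem 4.** *Let $p\ge3$ and $\mathbf x\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is not a multiple of the identity. Let $\mathbf v$ be a unit eigenvector with eigenvalue $\lambda$. Take $m=n_v=1$, $\boldsymbol\omega_0=\mathbf w_0$ and $\Sigma_w=\mathbf v\mathbf v^T$. For each sufficiently large $n_t$, and then all sufficiently small $\sigma>0$,*

$$
\overline{\mathcal L}^{test}(1/\lambda)<\inf_{\alpha_t\le0}\overline{\mathcal L}^{test}(\alpha_t).
$$

*Proof.* See the Appendix, section 7.5. ∎

In this example a positive step cancels the direction along which tasks vary, which a negative step cannot do.

## 6 Discussion

For isotropic Gaussian inputs, the optimal training learning rate is negative in every overparameterized model with finite loss. The advantage comes entirely from label noise. The error due to task variability is unaffected by the inner loop in that case, and it is smallest without an inner loop in the setting of Theorem 2.

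The underparameterized case is not completely settled. We have not excluded a positive optimum with fewer than four tasks, or an unstable positive optimum at sizes covered by neither Theorem 2(c) nor Theorem 3. The threshold $m_0$ is not explicit, and we do not prove that the minimizer is unique at finite size. Multiple inner steps and nonlinear models are also left open.

## 7 Appendix

We abbreviate $\alpha=\alpha_t$, $h=h^t$, $n=n_t$ and $k=n_v$. For matrices, $|\cdot|$ is the Frobenius norm, $\|\cdot\|$ is the operator norm, and $\|\Xi\|_s=(\mathbb E\|\Xi\|^s)^{1/s}$.

### 7.1 Definition of the loss function

Set

$$
S_i=\frac{Z_i^TZ_i}n,\qquad A_i=I-\alpha S_i,\qquad B_i=X_iA_i,\qquad \Gamma_i=I+\frac{\alpha^2}nX_iS_iX_i^T .
$$

Let $B$ be the stack of the $B_i$, and let $G=BB^T$, $H_i=B_i^TB_i$ and $H=\sum_iH_i$. A subscript $ii$ denotes the diagonal block of task $i$. For each fixed $\alpha$, almost surely every $A_i$ is invertible and $B$ has full rank.

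For $V\sim\mathcal W_a(b)$ and symmetric $\Theta$, we use the standard moments

$$
\mathbb E[V\Theta V]=b(b+1)\Theta+b\operatorname{Tr}(\Theta)I,\qquad \mathbb EV^{-1}=\frac I{b-a-1}\quad(b\ge a+2). \tag{6}
$$

For $b\ge a$, each diagonal entry of $V^{-1}$ has law $1/\chi^2_{b-a+1}$ (Muirhead, 1982, chapter 3). The first identity gives $\mathbb EA_i^2=hI$.

On a target task $\mathbf w'$, the adapted parameter has error $A_r(\boldsymbol\omega^\star-\mathbf w')+(\alpha_r/n_r)Z_r^T\mathbf z_r$, where the subscript $r$ refers to the target data. Squaring and averaging gives Eq. 1.

The residual of training task $i$ at $\boldsymbol\omega=\mathbf w_0$ is

$$
\boldsymbol\gamma_i=B_i(\mathbf w_i-\mathbf w_0)+\mathbf z_i^v-\frac\alpha nX_iZ_i^T\mathbf z_i^t .
$$

Given the inputs, these residuals are independent and centered, with covariances $B_i\Sigma_wB_i^T+\sigma^2\Gamma_i$. With $^+$ denoting the pseudoinverse,

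$$
\boldsymbol\omega^\star-\mathbf w_0=(I-B^+B)(\boldsymbol\omega_0-\mathbf w_0)+B^+\boldsymbol\gamma .
$$

Rotating all inputs by one orthogonal matrix $O$ preserves their law, sends $B$ to $BO$, and fixes $G$ and $\Gamma_i$. Averaging over $O$ replaces $\Sigma_w$ by $\nu^2I/p$, and $B^+B$ by $\min(1,N/p)I$. Therefore

$$
R=\left(1-\frac Np\right)_+|\boldsymbol\omega_0-\mathbf w_0|^2+\frac{\nu^2}pT+\sigma^2U, \tag{7}
$$

$$
T=\sum_i\mathbb E\operatorname{Tr}[(G^+)_{ii}G_{ii}],\qquad U=\sum_i\mathbb E\operatorname{Tr}[(G^+)_{ii}\Gamma_i].
$$

The integrands are nonnegative and almost surely continuous at each fixed $\alpha$. By Fatou's lemma, $R$ is lower semicontinuous.

When $p\le N$ we have $G^+=BH^{-2}B^T$, so

$$
T=\sum_i\mathbb E|H^{-1}H_i|^2,\qquad U=\sum_i\mathbb E\operatorname{Tr}[H^{-2}B_i^T\Gamma_iB_i]. \tag{8}
$$

### 7.2 Properties of the probability distributions

**Lemma 1.** *Let $k\le p$, and let $C,M$ be the upper left $k\times k$ blocks of $S_1,A_1^2$. Let $W\sim\mathcal W_k(p)$ be independent of them. Then, jointly in distribution,*

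$$
G_{11}=W^{1/2}MW^{1/2},\qquad\Gamma_1=I+\frac{\alpha^2}nW^{1/2}CW^{1/2}.
$$

*The pair $(C,M)$ has the law given in Eq. 2, and $\mathbb EM=hI$.*

*Proof.* Write $X_1=W^{1/2}O^T$, with $W=X_1X_1^T$ and $O^TO=I$. By rotational invariance of $Z_1$, the pair $(O^TS_1O,O^TA_1^2O)$ is independent of $X_1$ and has the law of $(C,M)$.

Split $Z_1=(Z',Z'')$ after column $k$. Then $nC=Z'^TZ'$ and

$$
M=(I-\alpha C)^2+\frac{\alpha^2}{n^2}Z'^TZ''Z''^TZ'.
$$

Given $Z'$, the $p-k$ rows of $Z''^TZ'$ are independent $\mathcal N(0,nC)$, which gives Eq. 2. The mean follows from $\mathbb EA_1^2=hI$. ∎

The next lemma turns the inner loop into a random weighting. Let $d=\min(k,p)$, and let $M_i$ be the upper left $d\times d$ block of $A_i^2$. Let $\Phi_i$ be independent $d\times p$ matrices, independent of the $M_i$. They are standard Gaussian if $k\le p$, and otherwise have density proportional to $|\det\Phi_i|^{k-p}e^{-|\Phi_i|^2/2}$. Put $V_i=\Phi_i^T\Phi_i$ and $V=\sum_iV_i$.

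**Lemma 2.** *The family $(H_i)$ has the law of $(\Phi_i^TM_i\Phi_i)$, and $V\sim\mathcal W_p(N)$. If $N\ge p$, the matrices $Q_i=\Phi_iV^{-1/2}$ are jointly independent of $V$.*

*Proof.* In polar coordinates $QV^{1/2}$, Lebesgue measure on $b\times p$ matrices with $b\ge p$ is proportional to $(\det V)^{(b-p-1)/2}\,dV\,dQ$ (Muirhead, 1982, Theorem 2.1.14). Applied to $\Phi_i$ when $k>p$, this gives $V_i\sim\mathcal W_p(k)$, as is also true when $k\le p$. Applied to the stack of the $\Phi_i$, whose density factors into a function of $Q$ times a function of $V$, it gives the independence.

Both $H_i$ and $\Phi_i^TM_i\Phi_i$ have laws invariant under orthogonal conjugation, so it suffices to compare their nonzero spectra. If $k\le p$, both are distributed as the spectrum of $MW$, by Lemma 1. If $k>p$, they are the spectra of $A_i^2X_i^TX_i$ and $A_i^2\Phi_i\Phi_i^T$. These agree in law because $\Phi_i^T$ has the law of $\Phi_i$. ∎

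In particular, $U\ge\mathbb E\operatorname{Tr}H^+\ge\mathbb E[\operatorname{Tr}V^+/\max_i\|M_i\|]$, which is infinite when $|p-N|\le1$.

For $N\ge p$ we use this representation and write

$$
D_i=Q_i^TQ_i,\qquad K_i=Q_i^TM_iQ_i,\qquad K=\sum_iK_i,\qquad\Pi_i=K^{-1}K_i .
$$

Then $\sum_iD_i=\sum_i\Pi_i=I$, $H=V^{1/2}KV^{1/2}$ and $H^{-1}H_i=V^{-1/2}\Pi_iV^{1/2}$. For $N\ge p+2$,

$$
\mathbb E\operatorname{Tr}H^{-1}=\frac{\mathbb E\operatorname{Tr}K^{-1}}{N-p-1},\qquad\mathbb EK=hI. \tag{9}
$$

In the next two lemmas, the $M_i$ are arbitrary fixed positive definite matrices and $T$ is defined by Eq. 8.

**Lemma 3.** *If $N\ge p+2$, then*

$$
(N-p-1)T=\sum_i\mathbb E\left[N|\Pi_i|^2-\operatorname{Tr}(\Pi_i^2)-(\operatorname{Tr}\Pi_i)^2\right], \tag{10}
$$

$$
N\sum_i\mathbb E\operatorname{Tr}(\Pi_iD_i)=(k+p+1)p-\sum_i\mathbb E\left[\operatorname{Tr}(\Pi_i^2)+(\operatorname{Tr}\Pi_i)^2\right], \tag{11}
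$$

$$
N\sum_i\mathbb E[\operatorname{Tr}\Pi_i\operatorname{Tr}D_i]=(kp+2)p-2\sum_i\mathbb E\operatorname{Tr}(\Pi_i^2). \tag{12}
$$

*Proof.* For invertible $g$, the law of $\Phi_ig$ has density $|\det g|^{-k}\exp[(|\Phi_i|^2-|\Phi_ig^{-1}|^2)/2]$ relative to that of $\Phi_i$. Hence, for any $\varphi$ with a finite moment of order greater than one,

$$
\frac d{d\varepsilon}\Big|_{0}\mathbb E\,\varphi(\Phi_i(I+\varepsilon\Theta))=\mathbb E\left[\varphi(\Phi_i)\left(\operatorname{Tr}(\Theta V_i)-k\operatorname{Tr}\Theta\right)\right]. \tag{13}
$$

The same identity holds for the stack, with $V,N$ in place of $V_i,k$. Apply that version to $\varphi=V^{-1}$. By Eq. 6 the left side is $-(\Theta+\Theta^T)/(N-p-1)$, so

$$
(N-p-1)\,\mathbb E[(V^{-1})_{ab}V_{cd}]=N\delta_{ab}\delta_{cd}-\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc}.
$$

Since $|H^{-1}H_i|^2=\operatorname{Tr}(V^{-1}\Pi_iV\Pi_i^T)$, this proves Eq. 10.

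Next let $L=(H+\eta I)^{-1}H_i$, with $\eta>0$. Under the perturbation in Eq. 13, its derivative is $(H+\eta I)^{-1}(\Theta^TH_i+H_i\Theta)(I-L)$, which is polynomially bounded. Take $\varphi=L_{ab}$ and $\Theta=\mathbf e_a\mathbf e_b^T$, and sum over $a,b$. Then take $\varphi=\operatorname{Tr}L$ and $\Theta=I$. The results are

$$
\mathbb E\operatorname{Tr}(LV_i)=\mathbb E\left[(k+p+1)\operatorname{Tr}L-\operatorname{Tr}(L^2)-(\operatorname{Tr}L)^2\right],
$$

$$
\mathbb E[\operatorname{Tr}L\operatorname{Tr}V_i]=\mathbb E\left[(kp+2)\operatorname{Tr}L-2\operatorname{Tr}(L^2)\right].
$$

The eigenvalues of $L$ lie in $[0,1]$ and $\|L\|^2\le\|H^{-1}\|\|H_i\|$, so dominated convergence allows $\eta\to0$. In the limit, $\operatorname{Tr}(LV_i)=\operatorname{Tr}(\Pi_iVD_i)$, while $\operatorname{Tr}V_i=\operatorname{Tr}(VD_i)$. Averaging over $V$ and summing over $i$ gives Eqs. 11 and 12. ∎

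**Lemma 4.** *Let $N\ge p+2$ and $m\ge4$. Put $\Delta_i=\Pi_i-D_i$ and $e=\sum_i\mathbb E|\Delta_i|^2$. Then*

$$
0\le(N-p-1)(T-p\tau)\le(N+3k+3)\,e .
$$

*Proof.* First take all $M_i=I$, so that $\Pi_i=D_i$. Write $x_0=\sum_i\mathbb E\operatorname{Tr}(D_i^2)$ and $y_0=\sum_i\mathbb E(\operatorname{Tr}D_i)^2$. Eqs. 11 and 12 become

$$
(N+1)x_0+y_0=(k+p+1)p,\qquad2x_0+Ny_0=(kp+2)p.
$$

Solving and substituting in Eq. 10 gives $T=p\tau$.

For general weights, define

$$
x=\sum_i\mathbb E\operatorname{Tr}(\Pi_i^2)-x_0,\qquad y=\sum_i\mathbb E(\operatorname{Tr}\Pi_i)^2-y_0,\qquad z=x+y.
$$

Subtracting the unweighted versions of Eqs. 11 and 12 from the weighted ones,

$$
\sum_i\mathbb E\operatorname{Tr}(\Delta_iD_i)=-\frac zN,\qquad\sum_i\mathbb E[\operatorname{Tr}\Delta_i\operatorname{Tr}D_i]=-\frac{2x}N .
$$

Let $e_1=\sum_i\mathbb E\operatorname{Tr}(\Delta_i^2)$ and $e_2=\sum_i\mathbb E(\operatorname{Tr}\Delta_i)^2$. Expanding $\Pi_i=D_i+\Delta_i$ in $x$, $y$ and Eq. 10 gives

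$$
x=e_1-\frac{2z}N,\qquad y=e_2-\frac{4x}N,\qquad(N-p-1)(T-p\tau)=Ne-3z .
$$

With $\rho=1-4/N\in[0,1)$, the first two equations give

$$
z=\frac{N(e_2+\rho e_1)}{N+2\rho}.
$$

We have $|e_1|\le e$. Also $0\le e_2\le ke$, because $\Delta_i=(K^{-1}Q_i^TM_i-Q_i^T)Q_i$ has rank at most $k$. Thus $|z|\le(k+1)e$, which gives the upper bound. Finally, $N\ge4k\ge3k+\rho$ implies $3(k+\rho)\le N+2\rho$, so $3z\le Ne$. ∎

**Lemma 5.** *Fix $s\ge1$. For $\delta$ sufficiently small, with constants depending only on $s$,*

$$
\|C-I\|_s+\|W/p-I\|_s+\|M/h-I\|_s\lesssim\sqrt\delta,\qquad\|hM^{-1}\|_s\lesssim1 .
$$

*Proof.* The singular values of a $b\times k$ standard Gaussian matrix, $b\ge k$, lie within $\sqrt k+u$ of $\sqrt b$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). For $b\ge k+4$ and $u\ge1$, the reciprocal of the smallest exceeds $eu\sqrt b/(b-k+1)$ with probability at most $u^{-(b-k+1)}$ (Halko et al., 2011, Proposition 10.4).

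Integrating these tails gives $\|C-I\|_s\lesssim\sqrt{k/n}$ and $\|W/p-I\|_s+\|Y/p-I\|_s\lesssim\sqrt{k/p}$. It also bounds any fixed moment of $C^{-1}$ and $pY^{-1}$. By Eq. 2,

$$
M-hI=-2\alpha(1-\alpha)(C-I)+\alpha^2(C-I)^2+\frac{\alpha^2}n\left[C^{1/2}YC^{1/2}-(p+1)I\right].
$$

Since $2|\alpha(1-\alpha)|\le h\sqrt{n/p}$ and $\alpha^2\le hn/p$, Hölder's inequality gives the first claim.

For a unit vector $\mathbf u$, we have $|1-\alpha|\le|(I-\alpha C)\mathbf u|+|\alpha|\|C-I\|$. Moreover, $\mathbf u^TM\mathbf u$ is at least $|(I-\alpha C)\mathbf u|^2$ and at least $\alpha^2/(n\|Y^{-1}\|\|C^{-1}\|)$. Hence

$$
\|hM^{-1}\|\le2+\left(2n\|C-I\|^2+p+1\right)\|Y^{-1}\|\|C^{-1}\|,
$$

and the second claim follows. ∎

### 7.3 Proof of Theorems 1 and 2

#### 7.3.1 Overparameterized case (Theorem 1)

**Exact loss.** Let $P$ project onto the orthogonal complement of the rows of $B_2,\dots,B_m$. It has rank $p-N+k$, is uniformly distributed, and is independent of task 1. Write $B_1=G_{11}^{1/2}O^T$, with $O^TO=I$. The Schur complement formula gives

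$$
(G^{-1})_{11}=(B_1PB_1^T)^{-1}=G_{11}^{-1/2}(O^TPO)^{-1}G_{11}^{-1/2}.
$$

By invariance, $\mathbb E_P(O^TPO)^{-1}=\kappa I$ for a scalar $\kappa$ that does not depend on $O$. To find $\kappa$, replace $B_1$ in the last equality by a standard Gaussian matrix. Then $B_1PB_1^T\sim\mathcal W_k(p-N+k)$ and $B_1B_1^T\sim\mathcal W_k(p)$, so Eq. 6 gives $\kappa=(p-k-1)/(p-N-1)$.

It follows that $T=\kappa N$ and $U=\kappa m\,\mathbb E\operatorname{Tr}(G_{11}^{-1}\Gamma_1)$. By Lemma 1 and Eq. 6,

$$
\mathbb E\operatorname{Tr}(G_{11}^{-1}\Gamma_1)=\mathbb E\operatorname{Tr}\left[M^{-1}\left(W^{-1}+\frac{\alpha^2}nC\right)\right]=\frac{kF(\alpha)}{p-k-1}.
$$

Substitution in Eq. 7 proves Eq. 3.

**Sign of the minimizers.** For $\alpha\le0$ we have $M\succeq I$, so $F$ is finite. For $\alpha>0$, the difference $M(-\alpha)-M(\alpha)=4\alpha C$ is positive semidefinite and nonzero. The other factor in the trace of Eq. 2 is positive definite and even in $\alpha$. Therefore $F(-\alpha)<F(\alpha)$.

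Apply the identity

$$
(I+\Delta)^{-1}=I-\Delta+\Delta^2(I+\Delta)^{-1} \tag{14}
$$

to $\Delta=M-I$. It gives $F(\alpha)=1+2\alpha+O(\alpha^2)$ as $\alpha\uparrow0$. Thus every $\alpha\ge0$ is strictly worse than some negative value.

**Existence of a minimizer.** We must exclude that the infimum is only approached as $\alpha\to-\infty$. Put $u=-n/\alpha>0$, $q=p-k\ge2$ and $\ell=\min(k,n)$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$ contain the positive eigenvalues of $nC$. Diagonalizing $C$ in Eq. 2 gives

$$
kF=k-\ell+\mathbb E\,\psi(u^2\Lambda^{-1}),\qquad
\psi(D)=\operatorname{Tr}\left[L^{-1}(D+(q-1)I)\right],
$$

where $L=\Lambda+2uI+Y+D$, and now $Y\sim\mathcal W_\ell(q)$. Define

$$
kF_\infty=k-\ell+(q-1)\,\mathbb E\operatorname{Tr}(\Lambda+Y)^{-1}.
$$

This is finite, because the spectrum of $\Lambda+Y$ is distributed as that of $\mathcal W_\ell(\max(k,n)+q)$. By Fatou's lemma, $\liminf_{u\to0}F\ge F_\infty$. By lower semicontinuity, it suffices to find $u>0$ with $F<F_\infty$.

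Condition on $\Lambda$. Raise the diagonal entries $d_j$ of $D$ from zero to $u^2/\lambda_j$, one at a time. By the Schur complement formula, $(L^{-1})_{jj}=1/(y+d_j)$, where $y$ does not depend on $d_j$ and $\lambda_j\le y\le\lambda_j+2u+Y_{jj}$. Then

$$
\frac{\partial\psi}{\partial d_j}=(L^{-1})_{jj}-\left[L^{-1}(D+(q-1)I)L^{-1}\right]_{jj}\le\frac{y-(q-1)}{(y+d_j)^2}.
$$

Integrating, step $j$ increases $\psi$ by at most

$$
\left(1-\frac{q-1}y\right)\frac{d_j}{y+d_j},\qquad d_j=\frac{u^2}{\lambda_j}. \tag{15}
$$

Since $(q-1)\mathbb E(1/\chi_q^2)>1$, we can choose $\varepsilon>0$ with $(q-1)\mathbb E(2\varepsilon+\chi_q^2)^{-1}\ge1$. Let $u\le\varepsilon/2$.

- If $\lambda_j\le\varepsilon$, the first factor of Eq. 15 has nonpositive mean. It increases with $y$, while the second factor is positive and decreases with $y$. Their covariance is nonpositive, so their product has nonpositive mean.
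- If $\lambda_j>\varepsilon$, the product is at most $u^2/\varepsilon^2$.

Adding the steps to $\psi(0)$ and using the resolvent identity,

$$
k(F-F_\infty)\le-2u(q-1)\,\mathbb E\operatorname{Tr}\left[(\Lambda+Y)^{-1}(\Lambda+Y+2uI)^{-1}\right]+\frac{\ell u^2}{\varepsilon^2}.
$$

The expectation is positive and increases as $u\downarrow0$. The right side is therefore negative for small $u$. ∎

#### 7.3.2 Underparameterized case (Theorem 2)

**Part (a).** Lemma 4, averaged over the weights, gives $T\ge p\tau$. Since $\Gamma_i\succeq I$, Eq. 9 and Jensen's inequality give

$$
U\ge\mathbb E\operatorname{Tr}H^{-1}\ge\frac p{(N-p-1)h}.
$$

All these are equalities at $\alpha=0$. Otherwise,

$$
U-\mathbb E\operatorname{Tr}H^{-1}=\frac{\alpha^2}n\sum_i\mathbb E|H^{-1}A_iX_i^TX_iS_i^{1/2}|^2>0
$$

whenever $U$ is finite, so Eq. 4 is strict.

**Part (b).** For $\alpha\le0$ we have $M_i\succeq I$, hence $K\succeq I$. Also $\max_i\|M_i-I\|$ is $O(|\alpha|)$ in every $L^s$. Since

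$$
\Delta_i=K^{-1}\left[(K_i-D_i)-(K-I)D_i\right],
$$

Lemma 4 gives $T=p\tau+O(\alpha^2)$. Eqs. 9 and 14 give $\mathbb E\operatorname{Tr}K^{-1}=p(1+2\alpha)+O(\alpha^2)$. Finally,

$$
0\le U-\mathbb E\operatorname{Tr}H^{-1}\le\frac{\alpha^2}n\,\mathbb E\left[\operatorname{Tr}H^{-1}\max_i\|X_iS_iX_i^T\|\right]=O(\alpha^2).
$$

The last step uses Hölder's inequality: $\operatorname{Tr}H^{-1}$ is stochastically dominated by $\operatorname{Tr}V^{-1}$, which has a finite moment of order $5/4$.

**Part (c).** We first study the limit of many tasks, and then return to finite $m$.

*The limit.* Drop the task index. For polynomials $\Theta,\Theta'$ in $S$, define the inner product

$$
\langle\Theta,\Theta'\rangle=\mathbb E\left[(k+1)\operatorname{Tr}(\Theta\Theta')+\operatorname{Tr}\Theta\operatorname{Tr}\Theta'\right].
$$

By Eq. 8, $mT$ and $mU$ are the expectations of

$$
\operatorname{Tr}\left[(H/m)^{-2}\,\frac1m\sum_iH_i^2\right],\qquad
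\operatorname{Tr}\left[(H/m)^{-2}\,\frac1m\sum_iB_i^T\Gamma_iB_i\right]. \tag{16}
$$

By the law of large numbers and Eq. 6, these converge almost surely to

$$
T_*=\frac{\langle A^2,A^2\rangle}{kh^2},\qquad U_*=\frac p{kh}+\frac{\alpha^2\langle A^2,S\rangle}{nkh^2}.
$$

These are the leading terms in Theorem 2 of Bernacchia (2021).

The convergence is uniform in $\alpha$. Indeed, the three sample means in Eq. 16 are polynomials in $\alpha$ of degrees $2,4,4$, with converging coefficients. They converge uniformly after division by $1+\alpha^2$ or its square, and $h/(1+\alpha^2)$ is bounded away from zero. Both limits extend to positive continuous functions on the circle $\mathbb R\cup\{\infty\}$.

*Three inner products.* Put $c=n/(n+p+1)$ and $J=cS^2-S$. Then $h=1-2\alpha+\alpha^2/c$ and $\mathbb EJ=0$. We claim that

$$
\langle J,I\rangle=0,\qquad\langle J,S\rangle>0,\qquad\langle J,S^2\rangle>0. \tag{17}
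$$

The first statement is immediate. For the second, Cauchy–Schwarz gives $(\mathbb E\operatorname{Tr}S^2)^2\le\mathbb E\operatorname{Tr}S\;\mathbb E\operatorname{Tr}S^3$, so $\mathbb E\operatorname{Tr}(JS)\ge0$. Furthermore, $n\operatorname{Tr}S\sim\chi^2_{np}$ is independent of $S/\operatorname{Tr}S$. Hence $\mathbb E[\varphi(S)\operatorname{Tr}S]=(p+2j/n)\mathbb E\varphi(S)$ for a homogeneous polynomial $\varphi$ of degree $j$. This gives $\mathbb E[\operatorname{Tr}J\operatorname{Tr}S]=2p/n>0$. The third statement follows from $c\langle J,S^2\rangle=\langle J,J\rangle+\langle J,S\rangle$.

*Comparison of learning rates.* Let $2c\le\alpha<\infty$, and put $\beta=2c-\alpha\le0$. Then $h(\alpha)=h(\beta)$, $\alpha^2>\beta^2$, and

$$
A_\alpha^2-A_\beta^2=2(\alpha-\beta)J,\qquad A_\alpha^2+A_\beta^2=2I+4cJ-2\alpha\beta S^2 .
$$

By Eq. 17,

$$
\langle A_\alpha^2,A_\alpha^2\rangle-\langle A_\beta^2,A_\beta^2\rangle=2(\alpha-\beta)\left[4c\langle J,J\rangle-2\alpha\beta\langle J,S^2\rangle\right]>0,
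$$

and $\langle A_\alpha^2,S\rangle>\langle A_\beta^2,S\rangle>0$. Thus both $T_*$ and $U_*$ are strictly smaller at $\beta$ than at $\alpha$. If $\beta=0$, continuity lets us replace it by a small negative number.

Near $\alpha=\infty$, with $t=1/\alpha$,

$$
A^2/h=cS^2+2ctJ+O(t^2),\qquad\alpha^2/h=c+2c^2t+O(t^2),\qquad1/h=O(t^2).
$$

By Eq. 17, both $T_*$ and $U_*$ have positive derivative in $t$ at zero. So both are strictly smaller at some finite $\beta<0$ than at $\infty$.

*Return to finite $m$.* The arc $[2c,\infty]$ is compact. Hence there are a neighborhood $\mathcal A$ of it in the circle, a finite set $\mathcal B\subset(-\infty,0)$, and $\eta>0$ such that each $\alpha\in\mathcal A$ has a $\beta\in\mathcal B$ with

$$
(1+\eta)T_*(\beta)<T_*(\alpha),\qquad(1+\eta)U_*(\beta)<U_*(\alpha).
$$

Uniform convergence and Fatou's lemma give $\liminf_m\inf_\alpha mT/T_*\ge1$, and likewise for $U$.

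At fixed $\beta<0$, the variable $m\|H^{-1}\|$ is stochastically dominated by $m\|V^{-1}\|$, whose moments of each fixed order stay bounded for large $m$. The variables in Eq. 16 are therefore bounded in $L^2$. It follows that $mT(\beta)\to T_*(\beta)$ and $mU(\beta)\to U_*(\beta)$.

Consequently, for $m\ge m_0(p,n,k)$, each real $\alpha\in\mathcal A$ has strictly larger $T$ and $U$ than some $\beta\in\mathcal B$. Parts (a) and (b) exclude $[0,2c]$. Choose $b$ such that $(-\infty,-b)\subset\mathcal A$ and $\mathcal B\subset[-b,0)$. By lower semicontinuity, $R$ attains its minimum on $[-b,0]$. This minimum is global, and no nonnegative value attains it. ∎

### 7.4 Proof of Theorem 3

All implied constants in this section are absolute.

**Overparameterized case.** Write $M=h(I+\Delta)$ and

$$
I+\alpha^2\frac{p-k-1}nC=g'(I+\Delta'),\qquad g'=1+\alpha^2\frac{p-k-1}n .
$$

Both $\Delta$ and $\Delta'$ are centered. By Lemma 5 they are $O(\sqrt\delta)$ in $L^4$, and $\|(I+\Delta)^{-1}\|_4\lesssim1$. Eq. 14 and Hölder's inequality give

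$$
F=\frac{g'}h(1+O(\delta))=f\,(1+O(\delta)),\qquad\frac1k\mathbb E\operatorname{Tr}M^{-1}=\frac{1+O(\delta)}h. \tag{18}
$$

Eq. 5 now follows from Eq. 3.

**Underparameterized case.** Here $k\le p$, so the stack $Q$ of the $Q_i$ is a uniformly distributed $N\times p$ matrix with orthonormal columns. Let $\widehat M=\operatorname{diag}(M_1,\dots,M_m)$, so that $K=Q^T\widehat MQ$.

Jensen's inequality along each eigenvector of $K$ gives $\operatorname{Tr}K^{-j}\le\operatorname{Tr}(Q^T\widehat M^{-j}Q)$ for $j\ge1$. By invariance, $\mathbb EM^{-j}$ is a multiple of the identity. Eqs. 9 and 18 and Lemma 5 therefore give

$$
p\le h\,\mathbb E\operatorname{Tr}K^{-1}\le p(1+O(\delta)),\qquad h^3\,\mathbb E\operatorname{Tr}K^{-3}\lesssim p. \tag{19}
$$

Let $\zeta_i=\operatorname{Tr}(G^+)_{ii}=\operatorname{Tr}(H^{-2}H_i)$. By Eqs. 9 and 19,

$$
h\sum_i\mathbb E\zeta_i=\frac{p\,(1+O(\delta))}{N-p-1}.
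$$

By Lemmas 1 and 5,

$$
\frac{\nu^2}pG_{ii}+\sigma^2\Gamma_i=h(\nu^2+\sigma^2f)(I+E_i),\qquad\|E_i\|_5\lesssim\sqrt\delta .
$$

In view of Eq. 7 and Hölder's inequality, it remains to prove

$$
h\|\zeta_i\|_{5/4}\lesssim\frac p{m(N-p-1)}. \tag{20}
$$

By Lemma 2, $\zeta_i$ has the law of $\operatorname{Tr}(V^{-1}K^{-1}K_iK^{-1})$. Condition on $Q$ and $\widehat M$, diagonalize $K^{-1}K_iK^{-1}$, and apply Minkowski's inequality. Since $\|1/\chi^2_b\|_{5/4}\lesssim1/(b-2)$ for $b\ge3$,

$$
(N-p-1)\|\zeta_i\|_{5/4}\lesssim\|\operatorname{Tr}(K^{-2}K_i)\|_{5/4}\le\left[\mathbb E\operatorname{Tr}(K^{-4}K_i)\right]^{1/2}\|\operatorname{Tr}K_i\|_2^{1/2}.
$$

The second step uses Cauchy–Schwarz for the trace, followed by Hölder's inequality.

By exchangeability and Eq. 19, $\mathbb E\operatorname{Tr}(K^{-4}K_i)=\mathbb E\operatorname{Tr}K^{-3}/m\lesssim p/(mh^3)$. Also $\operatorname{Tr}K_i\le\|M_i\||Q_i|^2$. Each squared row norm of $Q$ has a Beta law with second moment $p(p+2)/(N(N+2))\le3p^2/N^2$. Hence $\|\operatorname{Tr}K_i\|_2\lesssim hp/m$. This proves Eq. 20, and thus Eq. 5.

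**Convergence of the minimizers.** After subtracting a term independent of $\alpha$ and dividing by a positive factor, Eq. 5 converges uniformly on $\mathbb R$ to

$$
\frac{1+a\alpha^2}{(1-\alpha)^2+a\alpha^2}.
$$

This function has equal limits at $\pm\infty$, and its derivative has the sign of $1-\alpha-a\alpha^2$. Its unique minimum is at the negative root, and lies strictly below the limit at infinity. Uniform convergence and lower semicontinuity of $R$ give the claim. ∎

### 7.5 Proof of Theorem 4

Up to a term independent of $\alpha$, the test loss is

$$
\tfrac12\,\mathbb E(\boldsymbol\omega^\star-\mathbf w_0)^TH^r(\boldsymbol\omega^\star-\mathbf w_0),\qquad H^r=\mathbb E[A_r\Sigma A_r]\succ0 .
$$

Let $\mathbf x$ be the validation input and $\mathbf b=(I-\alpha S)\mathbf x$. The expression for $\boldsymbol\omega^\star$ in section 7.1 gives $R=T_n+\sigma^2U_n$, where

$$
T_n(\alpha)=\mathbb E\frac{(\mathbf v^T\mathbf b)^2}{|\mathbf b|^2},\qquad U_n(\alpha)=\mathbb E\frac{1+\alpha^2\mathbf x^TS\mathbf x/n}{|\mathbf b|^2}.
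$$

As $n\to\infty$, $S\to\Sigma$ almost surely. At $\alpha=1/\lambda$, the limit of $\mathbf b$ is orthogonal to $\mathbf v$, and it is almost surely nonzero because $\Sigma\ne\lambda I$. Bounded convergence gives $T_n(1/\lambda)\to0$.

For $\alpha\le0$, the vector $\mathbf b$ is proportional to $((1-t)I+tS)\mathbf x$ for some $t\in[0,1]$. The integrand of $T_n$ converges almost surely, uniformly in $t$, to a limit at least

$$
\left(\frac\lambda{\|\Sigma\|}\right)^2\frac{(\mathbf v^T\mathbf x)^2}{|\mathbf x|^2}.
$$

Fatou's lemma gives $\liminf_n\inf_{\alpha\le0}T_n(\alpha)>0$. Hence, for all large $n$,

$$
\lambda_{\max}(H^r)\,T_n(1/\lambda)<\lambda_{\min}(H^r)\inf_{\alpha\le0}T_n(\alpha). \tag{21}
$$

Fix such an $n\ge p+1$. The Wishart density of $S$ is bounded by a constant times a decaying exponential of $\|S\|$. So $S\mathbf u$ has a density bounded uniformly over unit vectors $\mathbf u$. Since $p\ge3$, the moment $\mathbb E|\mathbf u-S\mathbf u/\lambda|^{-5/2}$ is bounded uniformly in $\mathbf u$, and $\mathbb E|\mathbf x|^{-2}<\infty$. Conditioning on $\mathbf x=|\mathbf x|\mathbf u$ and applying Hölder's inequality gives $U_n(1/\lambda)<\infty$.

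For small $\sigma$, adding $\lambda_{\max}(H^r)\sigma^2U_n(1/\lambda)$ to the left side of Eq. 21 preserves the inequality. This proves the theorem. ∎
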